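# Counting in place of guards: quantifier elimination for history-based policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trading policy often has to speak about all the items or users met so far. The policy language of Bauer, Goré and Tiu quantifies only over the current session of a history, and they propose two separate extensions: a quantifier that counts past sessions, and extended guards that reach the values of earlier sessions. We ask whether the first can do the work of the second. We show that if sessions have bounded size, then every *hierarchical* first-order past-time policy without interpreted symbols can be rewritten using only current-session quantifiers, counting and equality. On trace-like histories the same holds for all monodic policies with equality. We then prove three limitations, each valid whatever interpreted functions and relations the rewritten policy may use. Every non-hierarchical pattern of variables admits a policy that cannot be rewritten. The rewriting has a non-elementary cost in the worst case. Finally, "every item won has been paid for" cannot be rewritten if we give up either counting or the bound on sessions.

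## 1 Introduction

A seller may wish to deal only with buyers who have paid for every item they have won. The language $PTLTL^{FO}$ of Bauer, Goré and Tiu [2] was designed for requirements of this kind, yet this one causes difficulty. A quantifier of that language ranges over the events of one session, and its temporal operators move only backwards. Once a formula has gone back to the session in which an item was won, it can no longer see a later payment.

Two extensions are offered in [2], for unrelated reasons.

*Extended guards* let a formula range over values from earlier sessions while remaining in the present. They express the seller's requirement directly.

*The counting quantifier* binds a variable to the number of sessions so far at which a formula held. It was intended for statistical requirements, such as a limit on the proportion of negative feedback.

We ask whether counting makes extended guards redundant. There is reason to expect that it does not. A count yields a number and never an old data value. Moreover, a session adds at most one to a count, although it may change the status of arbitrarily many old values. Nevertheless, counting is enough for a large class of policies. Our results are as follows.

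- On histories with sessions of bounded size, counting eliminates extended guards, and even unrestricted quantifiers, from all hierarchical policies without interpreted symbols. Roughly, a policy is hierarchical if each atom that mentions an inner variable also mentions the outer ones. Quantifiers and temporal operators may alternate freely, and counts are compared only for equality. Monodic policies with equality on trace-like histories are covered as a corollary.

- Hierarchical patterns of variables are the only ones for which elimination is always possible. In particular, "some seller has offered every wanted item" cannot be expressed with counting, even on trace-like histories.

- There are hierarchical policies of size $O(k^2)$ whose shortest equivalents with counting have size at least a tower of twos of height $k-O(1)$.

- The seller's requirement above cannot be expressed without counting on trace-like histories. It cannot be expressed even with counting when sessions are unbounded.

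The negative results use no complexity assumptions and allow arbitrary interpreted functions and relations, on both data and counts.

Section 2 fixes the languages and Section 3 gives examples. Section 4 presents the elimination theorem. Section 5 treats its scope and cost, and Section 6 shows the need for counting and for bounded sessions. Section 7 discusses related work. The proofs are in the Appendix.

## 2 The policy languages: definitions and notation

Fix a countably infinite set $\mathbb D$ of data values. Each policy comes with a finite vocabulary of predicates. An *event* is an expression $p(a_1,\dots,a_n)$ with $n\ge0$ and $a_i\in\mathbb D$. A *session* is a finite set of events, and a *history* $h=h_1\cdots h_{|h|}$ is a nonempty list of sessions.

**Definition 1.** A history is *$c$-bounded* if at most $c$ distinct data values occur in each session. It is *trace-like* [2] if each predicate occurs at most once in each session.

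A trace-like history is $c$-bounded, where $c$ is the sum of the arities of the predicates.

The formulae of $PTLTL^{FO}$ are
$$\psi::=\top\mid p(\vec u)\mid R(\vec u)\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X^{-1}\psi\mid\psi\,\mathbf S\,\psi\mid\forall\vec x:p.\ \psi .$$
Here $R$ is an interpreted relation, and the terms $\vec u$ may contain interpreted functions. At session $t$ of $h$:

- $p(\vec a)$ holds if $p(\vec a)\in h_t$;
- $\mathbf X^{-1}\psi$ holds if $t>1$ and $\psi$ holds at $t-1$;
- $\psi_1\,\mathbf S\,\psi_2$ holds if $\psi_2$ holds at some $s\le t$ and $\psi_1$ holds at all of $s+1,\dots,t$;
- $\forall\vec x:p.\ \psi$ holds if $\psi[\vec x:=\vec a]$ holds at $t$ for every $p(\vec a)\in h_t$.

We write $\mathbf F^{-1}\psi$ for $\top\,\mathbf S\,\psi$. A *policy* is a closed formula, and $h\models\psi$ means that $\psi$ holds at the last session. The *size* of a formula is its number of symbols.

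The language $\mathsf C$ adds the counting quantifier. The formula $\mathbf Nz:\psi.\ \varphi(z)$, where $z$ is not free in $\psi$, holds at $t$ if $\varphi(n)$ holds at $t$ for
$$n=|\{s\le t:\psi\text{ holds at }s\}|.$$
We denote this number by $\#\psi$. The fragment $\mathsf C^=$ has no function symbols except data constants. Its only interpreted relation is equality, and it uses count variables only in equations with other count variables. Our translations produce formulae of $\mathsf C^=$, while our lower bounds apply to all of $\mathsf C$.

We translate from the language $\mathsf U$ of unrestricted formulae:
$$\psi::=\top\mid p(\vec u)\mid x=a\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X^{-1}\psi\mid\psi\,\mathbf S\,\psi\mid\exists^{\ge r}y\ \psi .$$
Here $\vec u$ consists of variables and constants, and $a$ is a constant. The quantifier asserts that at least $r\ge1$ elements of $\mathbb D$ satisfy $\psi$, so $\exists$ and $\forall$ are derived. No variable is bound again inside its own scope, or occurs both free and bound.

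The extended quantifier $\forall\vec y:G.\ \psi$ of [2] means $\forall\vec y\,(G\to\psi)$, and we regard it as an abbreviation in $\mathsf U$. The same applies to its existential dual. Some of our guards mention outer variables. In the exact syntax of [2], one writes $\forall y:G(x,y).\ \psi$ as $\forall(x',y):G(x',y).\ (x'=x\to\psi)$.

**Definition 2.** A formula of $\mathsf U$ is *hierarchical* if, for each subformula $\exists^{\ge r}y\,\psi$, every atom of $\psi$ that contains $y$ contains all the free variables of $\psi$.

## 3 Some example policies

**Payment.** The requirement from the introduction is the hierarchical policy
$$\mathit{Paid}\equiv\forall x:\mathbf F^{-1}win(x).\ \mathbf F^{-1}pay(x).$$
Put $owed(x)\equiv\mathbf F^{-1}win(x)\wedge\neg\mathbf F^{-1}pay(x)$. In a trace-like history, each session creates at most one debt and settles at most one. So $\mathit{Paid}$ is equivalent there to
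$$\mathbf Ni:[\exists x:win.\ owed(x)\wedge\neg\mathbf X^{-1}owed(x)].\ \ \mathbf Nj:[\exists x:pay.\ \mathbf X^{-1}owed(x)].\ \ i=j.$$

**Approved listings.** Suppose that a platform approves all of a seller's pending listings at once, and occasionally purges all pending listings. Put
$$\begin{aligned}pending(s,x)&\equiv(\neg purge\wedge\neg withdraw(s,x))\ \mathbf S\ list(s,x),\\ live(s,x)&\equiv\neg withdraw(s,x)\ \mathbf S\ (approve(s)\wedge pending(s,x)).\end{aligned}$$
The policy that every seller has a live listing is hierarchical:
$$\forall s:\mathbf F^{-1}seller(s).\ \exists x:\mathbf F^{-1}list(s,x).\ live(s,x).$$
The previous method fails here. We cannot count listings as they become live, since many do so in one session. Nor can we count them as they are made, since their fate is not yet known.

**A single supplier.** The following policy is not hierarchical, because $want(y)$ omits $x$:
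$$\mathit{Cover}\equiv\exists x:\mathbf F^{-1}seller(x).\ \forall y:\mathbf F^{-1}want(y).\ \mathbf F^{-1}\mathit{offer}(x,y).$$

## 4 Eliminating quantifiers by counting

**Theorem 3.** *Given $c$ and a hierarchical formula of $\mathsf U$, one can compute a formula of $\mathsf C^=$ that is equivalent to it at every session of every $c$-bounded history, under every assignment to its free variables.*

Let $V_t$ consist of the values occurring in $h_t$ together with the constants of the given formula. We say that these values are *touched* at $t$. The first step is to show that all untouched values evolve by one finite automaton, reading a common input.

A deterministic finite automaton is *aperiodic* if, for some $n$, the words $w^n$ and $w^{n+1}$ act identically on its states for every word $w$.

**Definition 4.** A *tracker* consists of an aperiodic automaton $(Q,\Sigma,\delta,q_{in})$ and $\mathsf C^=$ formulae $\beta_\sigma(\vec x)$ for $\sigma\in\Sigma$ and $\theta_q(\vec x,y)$ for $q\in Q$. For every $c$-bounded history, assignment to $\vec x$ and session $t$, we require that:

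1. exactly one $\beta_\sigma$ holds, whose index we call $\sigma_t$;
2. for each value $b$ of $y$, exactly one $\theta_q$ holds, whose index we call $q_t(b)$;
3. if $b\notin V_t$, then $q_t(b)=\delta(q_{t-1}(b),\sigma_t)$, where $q_0(b)=q_{in}$.

The second step is the main one.

**Lemma 5.** *Given a tracker, $F\subseteq Q$ and $r\ge1$, one can compute a $\mathsf C^=$ formula which states, on $c$-bounded histories, that $q_t(b)\in F$ for at least $r$ values $b$.*

Values in the same state move together until they are touched, so they form groups that merge over time. By ranking the states according to age, we arrange that an untouched value passes through at most $|Q|$ groups. When one group merges into another, the receiving group records it as at most $r$ members, whatever its real size. This record is reduced later if too few of the original members remain untouched. The recorded sizes then change by a bounded amount per session, so they can be counted.

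Theorem 3 also covers a familiar fragment that is not syntactically hierarchical. Allow equations between variables in $\mathsf U$. A formula is then *monodic* [15] if each subformula whose main operator is temporal has at most one free variable.

**Corollary 6.** *Every monodic policy, with equality as its only interpreted relation, is effectively equivalent to a $\mathsf C^=$ policy on trace-like histories.*

## 5 The scope and cost of elimination

A policy of $\mathsf C$ may take a count, apply any function to it, and use the result while examining earlier sessions. Even so, a short suffix can learn little about the preceding history. Once the prefix is fixed, the last $m$ sessions can move each count through only $m+1$ values.

**Lemma 7.** *Let $\varphi$ be a $\mathsf C$ policy of size $s$, and let $W$ be a set of $m+1$ data values. Call histories $g,g'$ equivalent if*
$$gv\models\varphi\iff g'v\models\varphi$$
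*for every list $v$ of at most $m$ sessions with values in $W$. Then the histories of length at most $n$ fall into at most $(2n+2)^{s(m+1)^s}$ classes.*

A *pattern* is a family $\mathcal A$ of nonempty sets with union $\{x_1,\dots,x_k\}$. Let $\mathsf U(\mathcal A)$ consist of the $\mathsf U$ policies in these variables, over any vocabulary, that satisfy two conditions:

- $x_j$ is quantified in the scope of $x_i$ only if $i<j$;
- the set of variables of each atom is empty or belongs to $\mathcal A$.

**Theorem 8.** *No $\mathsf C$ policy is equivalent to $\mathit{Cover}$ on trace-like histories. More generally, all policies of $\mathsf U(\mathcal A)$ have equivalents in $\mathsf C$ on trace-like histories if and only if every member of $\mathcal A$ has the form $\{x_1,\dots,x_j\}$.*

The same lemma shows that extended guards can be far more concise than counting, even where they are redundant. Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$.

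**Theorem 9.** *There are hierarchical policies $H_k$ of size $O(k^2)$, with all quantifiers guarded by formulae $\mathbf F^{-1}p(\vec x)$, such that for all sufficiently large $k$, every $\mathsf C$ policy equivalent to $H_k$ on trace-like histories has size at least $\mathrm{tower}(k-4)$.*

## 6 The need for counting and for bounded sessions

Interpreted relations can sometimes stand in for counting. Suppose that items are linearly ordered, that all wins occur in one session, and that all payments occur in the next and final session. Then $\mathit{Paid}$ says that the least item won, if any, is paid for, and that the next item won above any paid item is also paid for. This is expressible in $PTLTL^{FO}$. The next theorem shows that no such device works in general.

**Theorem 10.** *Whatever interpreted functions and relations are available:*

*(a) no $PTLTL^{FO}$ policy is equivalent to $\mathit{Paid}$ on trace-like histories;*

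*(b) no $\mathsf C$ policy is equivalent to $\mathit{Paid}$ on all histories.*

In particular, the formula produced by Theorem 3 must in general depend on $c$.

## 7 Conclusions and related work

On bounded histories, a quantifier introduced for statistics gives access to old data values for all hierarchical policies. Theorem 8 shows that no other pattern of variables has this property. It does not classify individual policies. We do not know, for example, whether every policy $\forall x\forall y\,\psi$ of $\mathsf U$ with $\psi$ quantifier-free has an equivalent in $\mathsf C$ on trace-like histories.

Bauer, Goré and Tiu [2] prove decidability of model checking for both extensions, without comparing them. Later work studies monitors for current-session quantifiers [3] and for counting [11]. We know of no earlier result that eliminates quantification over past data in favour of counting sessions.

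The closest work to Lemma 5 is algorithmic. Decker et al. [6] monitor hierarchically organised objects by merging objects that share a state in union-find structures. Our groups are based on the same idea. An efficient monitor does not by itself give a formula, however. For example, "the last block of bits repeats an earlier block" can be monitored with a trie in constant time per bit, but Lemma 7 excludes it from $\mathsf C$. Ranking merging runs by age is a standard device from determinisation [16]. Hierarchical conditions on variables come from database theory [4, 5], and a related condition governs decidability for freeze LTL with ordered attributes [7].

Counters that record how many data values are in each state are used in decision procedures for logics on data words [8, 9]. Those counters belong to an automaton, which can use many steps to transfer their contents. Ours are counts over the given history. Figueira [12] adds quantification over past and future data values to freeze LTL and studies satisfiability.

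Splitting a history in two to prove inexpressibility is the method of Abiteboul, Herr and Van den Bussche [1], and Fijalkow's query tables [13] are similar. Lemma 7 extends this method to bound counts and arbitrary interpreted symbols. Nested encodings like the one in Theorem 9 are a usual source of non-elementary succinctness gaps; see [14].

## Appendix A. Detailed proofs

Until the end of the proof of Theorem 3, *definable* means effectively expressible in $\mathsf C^=$ on $c$-bounded histories, possibly with free variables as parameters.

We use the classical theorem of Schützenberger, McNaughton–Papert and Kamp (see [10]). For languages of nonempty finite words, the following are effectively equivalent:

- recognition by an aperiodic automaton;
- definability in first-order logic with order and letter predicates;
- definability by a propositional formula over $\mathbf X^{-1}$ and $\mathbf S$, evaluated at the last position.

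**Lemma 11.** *For each fixed $j\ge0$, the inequality $a_1+\dots+a_p\ge b_1+\dots+b_q+j$ is definable at session $t$, for count variables with values at most $t$.*

*Proof.* The formula $gt(a)\equiv\mathbf F^{-1}(\mathbf Nw:\mathbf X^{-1}\top.\ w=a)$ holds at session $u$ exactly when $u>a$. So for $a,b\le t$ we can bind, at session $t$, the numbers
$$0=\#\neg\top,\qquad 1=\#\neg\mathbf X^{-1}\top,\qquad\max(a-b,0)=\#(gt(b)\wedge\neg gt(a)).$$
In particular, we can test whether $a\le b$.

Write $j$ as a sum of ones and use induction on the number of summands. If one side is empty, the inequality is trivial or a conjunction of zero tests. Otherwise compare one summand from each side, delete the smaller, and replace the larger by their difference. ∎

Let $K_t$ be a set of data values, or a set of numbers, depending on the history and the parameters. Call it *accessible* if its size is bounded by a constant and "some $z\in K_t$ satisfies $\rho$ at $t$" is definable for every $\mathsf C^=$ formula $\rho$. The set $V_t$ is accessible, using one guarded quantifier for each predicate and one disjunct for each constant.

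**Lemma 12.** *Let $X_t$ be the set of all $z$ satisfying a $\mathsf C^=$ formula $\xi(z)$ at $t$, and let $X_0=\emptyset$. Suppose that $X_t\mathbin\triangle X_{t-1}\subseteq K_t$ for all $t\ge1$, where $K_t$ is accessible. Then $|X_t|\ge j$ is definable for every $j$.*

*Proof.* Let $d$ bound $|K_t|$. For $1\le l\le d$, let $in_l$ say that at least $l$ distinct members of $K_t$ satisfy $\xi\wedge\neg\mathbf X^{-1}\xi$. Let $out_l$ say the same of $\neg\xi\wedge\mathbf X^{-1}\xi$. Both are definable by $l$ nested uses of accessibility. Summing the changes in size gives
$$|X_t|=\sum_{l=1}^d\#in_l-\sum_{l=1}^d\#out_l .$$
Now apply Lemma 11. ∎

### Proof of Lemma 5

Let $n=|Q|$ and fix a linear order on $Q$.

*Step 1: ranking the states.* Order the pairs $(s,q)$, where $1\le s\le t$ and $q\in Q$, lexicographically. At time $t$, the pair $(s,q)$ *occupies* the state $\delta(q,\sigma_{s+1}\cdots\sigma_t)$. Every state $q$ is occupied, at least by $(t,q)$. Its *leader* is the least pair occupying it. Let $\lambda_t(q)\in\{1,\dots,n\}$ be the rank of this pair among the $n$ leaders.

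By aperiodicity, $\lambda_t(q)=i$ is a first-order property of the word $\sigma_1\cdots\sigma_t$. It is therefore expressed by a propositional past-time formula. Substituting $\beta_\sigma$ for each letter $\sigma$ shows that it is definable.

For $t\ge2$ we have
$$\lambda_t(\delta(q,\sigma_t))\le\lambda_{t-1}(q).\tag{1}$$
To see this, let $v$ be the leader of $q$ at $t-1$. The leader of $\delta(q,\sigma_t)$ at $t$ is at most $v$. Every leader at $t$ that is at most $v$ was already a leader at $t-1$, since pairs that occupy the same state never separate. This gives (1).

Define $f_t$ by $f_t(\lambda_{t-1}(q))=\lambda_t(\delta(q,\sigma_t))$ for $t\ge2$, and let $f_1$ be the identity. Then $f_t(i)\le i$. Put $rk_t(b)=\lambda_t(q_t(b))$. The statements $f_t(i)=j$ and $rk_t(b)=i$ are definable, and
$$rk_t(b)=f_t(rk_{t-1}(b))\qquad\text{if }t\ge2\text{ and }b\notin V_t.\tag{2}$$

*Step 2: groups.* Let
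$$e_i(t)=|\{u\le t:f_u(i)<i\}|.$$
This is the count of a definable condition. A *group* is a pair $(i,e)$ with $1\le i\le n$ and $e\in\mathbb N$, and we call $i$ its rank. It is *current* at $t$ if $e=e_i(t)$. It *closes* at $u$ if $f_u(i)<i$ and $e=e_i(u-1)$. It then becomes a *child* of the group of rank $f_u(i)$ that is current at $u$. A group closes at most once, and from that time on it is never current.

Let $G_u(b)$ be the group of rank $rk_u(b)$ that is current at $u$. If $s$ is the last time up to $t$ at which $b$ is touched, the *path* of $b$ at $t$ is the sequence $G_s(b),\dots,G_t(b)$ with repetitions removed. If $b$ has never been touched, its path is empty.

By (2), an untouched value stays in its group until that group closes, and then moves to the parent. So a path follows child-to-parent links, has strictly decreasing ranks, and ends in its only current group.

Let $M_t(G)$ be the set of values whose path at $t$ contains $G$. Let $I_t(G)$ be the set of values whose path at $t$ begins with $G$. Distinguishing values by the predecessor of $G$ on their path gives the disjoint union
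$$M_t(G)=I_t(G)\ \sqcup\bigsqcup_{G'\text{ a child of }G\text{ by time }t}M_t(G').\tag{3}$$

The ingredients of (3) are definable, with $e,e'$ as count variables. Dropping time subscripts inside formulae, we have
$$\begin{aligned}b\in I_t(i,e)&\iff(b\notin V)\ \mathbf S\ (b\in V\wedge rk(b)=i\wedge e_i=e),\\ (i',e')\text{ is a child of }(i,e)&\iff\mathbf F^{-1}\big(f(i')=i\wedge e_i=e\wedge\mathbf X^{-1}(e_{i'}=e')\big)\qquad(i'>i).\end{aligned}$$

*Step 3: sizes of groups.* We show by downward induction on $i$ that $|M_t(i,e)|\ge j$ is definable for every $j\ge1$, with parameter $e$. For $i'>i$ and $1\le l\le j$, put
$$X^{i',l}_t=\{e':(i',e')\text{ is a child of }(i,e)\text{ by time }t,\text{ and }|M_t(i',e')|\ge l\}.$$
Membership in these sets is definable by the induction hypothesis. When $i=n$ there are no such sets.

Capping each child's contribution to (3) at $j$ does not affect whether the total reaches $j$. Hence
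$$|M_t(i,e)|\ge j\iff|I_t(i,e)|+\sum_{i'>i}\sum_{l=1}^j|X_t^{i',l}|\ge j.$$
The right side is a finite Boolean combination of constant lower bounds on the individual cardinalities. It therefore suffices to apply Lemma 12 to each set. For $I_t(i,e)$ we take $K_t=V_t$.

Suppose that $e'$ enters or leaves $X^{i',l}$ at time $t$. If $(i',e')$ closes at $t$, then $e'$ equals
$$e_{i'}(t-1)=\#\mathbf X^{-1}(f(i')<i').\tag{4}$$
Otherwise the group closed earlier, and so $M_t(i',e')=M_{t-1}(i',e')\setminus V_t$. As this set has changed, some $b\in V_t$ has $(i',e')$ on its path at $t-1$. Let $u$ be the last time before $t$ with $rk_u(b)=i'$. Then $G_u(b)$ is also on that path. A path contains only one group of each rank, so $e'=e_{i'}(u)$.

We can bind this number without leaving session $t$. Let $\alpha(b)\equiv\mathbf X^{-1}(rk(b)=i')$, and first bind $z=\#\alpha(b)$. At a session $u'\le t$, the count of $\alpha(b)$ differs from $z$ exactly when $u'\le u$. Therefore $e'$ equals
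$$\#\big(f(i')<i'\ \wedge\ \mathbf Nz':\alpha(b).\ z'\ne z\big).\tag{5}$$
Let $K_t$ consist of the number (4) and the numbers (5) for $b\in V_t$. This set is accessible and contains every change to $X^{i',l}$. Lemma 12 completes the induction.

*Step 4: conclusion.* Among the values touched so far, those in state $q$ form the set $M_t(i,e_i(t))$, where $i=\lambda_t(q)$. The remaining values are infinite in number, and all have state $\delta(q_{in},\sigma_1\cdots\sigma_t)$. The required formula says that this state belongs to $F$, or that
$$\sum_{i\in\lambda_t(F)}|M_t(i,e_i(t))|\ge r.$$
The first alternative is definable by aperiodicity. The second is definable by Step 3 and a case distinction on $\lambda_t$. ∎

### Proof of Theorem 3

We use induction on quantifier depth. Atoms and Boolean and temporal operators are available in $\mathsf C^=$, so it suffices to treat a hierarchical formula $\exists^{\ge r}y\,\psi(\vec x,y)$.

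Let $\gamma_1,\dots,\gamma_l$ be the maximal subformula occurrences of $\psi$ that do not contain $y$. Their free variables are among $\vec x$. Indeed, suppose that $z$ is free in $\gamma_i$ and bound by a subformula $\exists^{\ge r'}z\,\chi$ of $\psi$. By maximality, $y$ is free in $\chi$. An atom of $\gamma_i$ containing $z$ must then contain $y$, which is a contradiction.

Let $\Sigma=\{0,1\}^l$, and let $\sigma_t$ be the vector of truth values of the $\gamma_i$ at $t$. Consider any subformula $\chi$ of $\psi$ that contains $y$ or is one of the $\gamma_i$. We construct an aperiodic automaton over $\Sigma$, a set $F$ of its states, and hierarchical formulae $\theta_q$ such that:

1. The $\theta_q$ use only $\top$ and atoms of $\chi$. Their free variables are among those of $\chi$, and their quantifier depth is at most that of $\chi$.
2. Under each assignment, exactly one $\theta_q$ holds at $t$, say $\theta_{q_t}$. The formula $\chi$ holds at $t$ exactly when $q_t\in F$.
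3. If the value of $y$ is not in $V_t$, then $q_t=\delta(q_{t-1},\sigma_t)$, where $q_0$ is the initial state.

*Base cases.* For $\chi=\gamma_i$, the state is one bit holding the truth value of $\chi$, and each transition copies it from the letter. For an atom containing $y$, the state is again its truth value, and each transition sets it to false.

*Boolean operators.* Complement $F$ for a negation, and take the product automaton for a conjunction.

*Temporal operators.* For $\chi_1\,\mathbf S\,\chi_2$, add to the product automaton a bit $b$ holding the truth value of $\chi$. It is initially false, and is updated from the new states $q_1',q_2'$ by
$$b'=[q_2'\in F_2]\vee([q_1'\in F_1]\wedge b).$$
For $\mathbf X^{-1}\chi_1$, add bits $a,b$ holding the truth values of $\chi_1$ and $\chi$. They are initially false, and are updated by $a'=[q'\in F_1]$ and $b'=a$. In both cases the new $\theta$ formulae are the corresponding conjunctions.

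Each added bit is kept or overwritten, according to the letter and the earlier components of the state. Once those components have stabilised under repetitions of a word $w$, every further $w$ applies the same identity or constant map to the bit. So aperiodicity is preserved.

*Quantifiers.* Let $\chi=\exists^{\ge k}z\,\chi_1$, where $\chi_1$ has automaton $(Q,\Sigma,\delta,q_{in})$, set $F_1$ and formulae $\theta_q$. The new states are the maps $\mu:Q\to\{0,\dots,k\}$. The formula $\theta_\mu$ says that, for each $q$, the number of values of $z$ satisfying $\theta_q$, capped at $k$, is $\mu(q)$. This is a Boolean combination of formulae $\exists^{\ge j}z\,\theta_q$. These are hierarchical by property 1, since $\chi$ is.

The initial map is $k$ at $q_{in}$ and zero elsewhere. Put
$$\delta'(\mu,\sigma)(q')=\min\Big(k,\sum_{q:\ \delta(q,\sigma)=q'}\mu(q)\Big),\qquad F=\Big\{\mu:\sum_{q\in F_1}\mu(q)\ge k\Big\}.$$
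Property 3 holds because neither $\sigma_t$ nor the condition on $y$ depends on $z$. The formula for $\delta'$ remains valid with a word in place of $\sigma$. So the action of a word on the new states is determined by its action on $Q$, and the new automaton is aperiodic.

Finally take $\chi=\psi$. The $\gamma_i$ and the $\theta_q$ are hierarchical and have smaller quantifier depth than $\exists^{\ge r}y\,\psi$. By induction they are definable. They therefore yield a tracker, and Lemma 5 applies. ∎

### Proof of Corollary 6

Call a formula *unary* if it is hierarchical and has at most one free variable. We show that, on trace-like histories, every monodic formula is equivalent to a Boolean combination of unary formulae and equations between variables, with no new free variables. For a policy this combination is hierarchical, and Theorem 3 applies.

A session contains at most one $p$-event. So for $n\ge1$, the atom $p(u_1,\dots,u_n)$ is equivalent to the conjunction, over $j$, of the unary formulae
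$$\exists z_1\cdots\exists z_{j-1}\exists z_{j+1}\cdots\exists z_n\ p(z_1,\dots,z_{j-1},u_j,z_{j+1},\dots,z_n).$$
The other atoms and the Boolean operators are immediate. The operands of a temporal operator have at most one free variable between them. After replacing $x=x$ by $\top$, the resulting temporal formula is unary.

Consider $\exists^{\ge r}y\,\psi(\vec x,y)$, with $\psi$ already in the required form. Let $\Gamma$ be the set of its unary components with free variable $y$. Distinguish cases according to the equations among $\vec x$, the truth values of the components without $y$, and the truth values of $\gamma(x_i)$ for all $\gamma\in\Gamma$ and all $i$.

Each case determines the number $j$ of witnesses among the values of $\vec x$. For all other values of $y$, it reduces $\psi$ to a Boolean combination $\chi(y)$ of members of $\Gamma$. It also determines the number $j'$ of distinct values among $\vec x$ that satisfy $\chi$. In this case the quantified formula is equivalent to $\exists^{\ge r-j+j'}y\,\chi(y)$, read as $\top$ if the threshold is not positive. This formula is unary. ∎

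### Proof of Lemma 7

Write $W=\{w_0,\dots,w_m\}$ and fix a history $g$ of length at most $n$. Let $\psi$ be a subformula occurrence of $\varphi$ lying in the scope of $k$ variables. A *label* for $\psi$ is a tuple $(j_1,\dots,j_k)\in\{0,\dots,m\}^k$. It determines an assignment to those variables, from the outermost inwards:

- If the $i$-th variable is bound by a guarded quantifier, it receives $w_{j_i}$.
- If it is bound by $\mathbf Nz:\chi$, it receives $j_i$ plus the number of sessions of $g$ that satisfy $\chi$ under the assignment built so far.

The *table* of $g$ has an entry for each occurrence $\psi$ and each label. The entry records how many sessions of $g$ satisfy $\psi$ under the corresponding assignment, and whether the last one does. There are at most $s(m+1)^s$ entries, each with at most $2n+2$ possible values. It remains to show that histories $g,g'$ with equal tables are equivalent.

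By induction on its length, each label determines the same assignment for $g$ and $g'$. Fix $v$. We claim that, under each such assignment and for $0\le i\le|v|$, the formula $\psi$ has the same truth value at session $|g|+i$ of $gv$ and at session $|g'|+i$ of $g'v$.

For $i=0$ this is recorded in the table, since truth does not depend on later sessions. For $i>0$, use induction on $\psi$ and then on $i$. Atoms, Boolean operators and $\mathbf X^{-1}$ are immediate. For $\mathbf S$, use its one-step unfolding. A guarded quantifier ranges over the same tuples from $W$ on both sides, and each extended assignment has a label.

For $\mathbf Nz:\chi$, the two prefixes contribute equally to the count, by the table. The two suffixes contribute the same number $j\le m$, by the induction hypothesis. So $z$ receives the same value on both sides, namely the one given by extending the label with $j$. This proves the claim, and the case $\psi=\varphi$, $i=|v|$ gives the lemma. ∎

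### Proof of Theorem 8

Let $m$ be even, and name some data values $0,1,\dots,m$. For a family $\mathcal F$ of $m/2$-element subsets of $\{1,\dots,m\}$, build a history $g_{\mathcal F}$ as follows. Start with an empty session. For each $Y\in\mathcal F$, choose a fresh value $a_Y$ and append the singleton sessions $seller(a_Y)$ and $\mathit{offer}(a_Y,b)$ for $b\in Y$. The length is at most $1+(m+1)2^m$.

For an $m/2$-element set $Y$, let $v_Y$ list the singleton sessions $want(b)$ for $b\in Y$. Then
$$g_{\mathcal F}v_Y\models\mathit{Cover}\iff Y\in\mathcal F.$$
So there are $2^{\binom m{m/2}}$ inequivalent prefixes. For a policy of fixed size $s$, Lemma 7 allows only $2^{O(m^{s+1})}$. This is a contradiction for large $m$.

Now let $\mathcal A$ be a pattern. In a policy of $\mathsf U(\mathcal A)$, the scope of $x_j$ has its free variables among $x_1,\dots,x_j$. If all members of $\mathcal A$ are initial segments, the policy is therefore hierarchical, and Theorem 3 applies.

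Otherwise choose $i<j$ and $A,B\in\mathcal A$ with $x_j\in A$, $x_i\notin A$ and $x_i\in B$. Regard members of $\mathcal A$ as tuples of variables. With new predicates $d_E,w,o,o'$, put
$$\begin{aligned}\mathit{Seller}&\equiv\exists x_j\cdots\exists x_k\ \mathbf F^{-1}\textstyle\bigwedge_{E\in\mathcal A}d_E(E),\\ \mathit{Want}&\equiv\exists x_{j+1}\cdots\exists x_k\ \mathbf F^{-1}w(A),\\ \mathit{Offer}&\equiv\exists x_{j+1}\cdots\exists x_k\ \mathbf F^{-1}(o(A)\wedge o'(B)).\end{aligned}$$
The policy $\exists x_1\cdots\exists x_{j-1}\,[\mathit{Seller}\wedge\forall x_j(\mathit{Want}\to\mathit{Offer})]$ belongs to $\mathsf U(\mathcal A)$.

Let $E[a,b]$ be the tuple obtained from $E$ by setting $x_i=a$, $x_j=b$ and all other variables to $0$. In the histories above, replace

- $seller(a)$ by the session $\{d_E(E[a,0]):E\in\mathcal A\}$;
- $want(b)$ by $\{w(A[0,b])\}$;
- $\mathit{offer}(a,b)$ by $\{o(A[a,b]),o'(B[a,b])\}$.

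The resulting histories are trace-like. The formula $\mathit{Seller}$ holds exactly when $x_i$ is a seller and the other variables before $x_j$ are $0$. Given this, $\mathit{Want}$ says that $x_j$ was wanted, and $\mathit{Offer}$ says that $x_i$ offered $x_j$. So the policy again holds exactly when $Y\in\mathcal F$, and the same contradiction follows. ∎

### Proof of Theorem 9

Let $T_0=\{1,2,3,4\}$, and let $T_{j+1}$ consist of the subsets of $T_j$ of size $|T_j|/2$. The numbers $\tau_j=|T_j|$ are even, and begin $4,6,20$. Using nullary predicates, encode $a\in T_j$ as a list $w_j(a)$ of singleton sessions:
$$w_0(a)=\ell_a,\qquad w_j(a)=open_j\cdot\prod_{b\in a}w_{j-1}(b)\cdot close_j .$$
The product is concatenation in some fixed order.

Define formulae $E_j(x_1,\dots,x_i)$, where $i=k+1-j$, and the policy $H_k$ by
$$\begin{aligned}E_0&\equiv\textstyle\bigvee_{a=1}^4\big(\ell_a\wedge\mathbf F^{-1}lab_a(x_1,\dots,x_{k+1})\big),\\ E_j&\equiv close_j\wedge\forall x_{i+1}:\mathbf F^{-1}node_{i+1}(x_1,\dots,x_{i+1}).\ \big((\neg open_j)\ \mathbf S\ E_{j-1}\big),\\ H_k&\equiv\exists x_1:\mathbf F^{-1}node_1(x_1).\ E_k .\end{aligned}$$
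The policy $H_k$ is hierarchical and has size $O(k^2)$.

Regard the members of $T_0,\dots,T_k$ as distinct data values. For $\mathcal F\subseteq T_k$, a *chain* is a sequence $a_1,\dots,a_i$ with $i\le k+1$ and $\mathcal F\ni a_1\ni\dots\ni a_i$. Let $g_{\mathcal F}$ consist of an empty session, a session $node_i(a_1,\dots,a_i)$ for each chain, and a session $lab_{a_{k+1}}(a_1,\dots,a_{k+1})$ for each chain of full length.

Consider the trace-like history $g_{\mathcal F}w_k(a)$, where $a\in T_k$. We claim that, for each chain, $E_j(a_1,\dots,a_i)$ holds exactly at the ends of the copies of $w_j(a_i)$. This is clear for $j=0$. For $j>0$, the formula can hold only at the end of a copy of some $w_j(a')$. By induction it holds there exactly when $a_i\subseteq a'$. Since these sets have equal size, this means $a_i=a'$. Consequently
$$g_{\mathcal F}w_k(a)\models H_k\iff a\in\mathcal F.$$

Put $\tau=\tau_{k-1}$. The lengths $m_j$ of the codes satisfy $m_0=1$ and $m_{j+1}=\tau_jm_j/2+2\le\tau_jm_j$. So $m:=m_k\le\tau^k$. Each $a_1$ begins at most $m$ chains, so the prefixes have length at most $n=1+2m\tau_k$. Also $2^\tau/(\tau+1)\le\tau_k\le2^\tau$.

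If a $\mathsf C$ policy of size $s$ is equivalent to $H_k$, then Lemma 7 gives
$$\tau_k\le s(m+1)^s\log_2(2n+2).$$
For large $k$ we have $k\le\log_2\tau$. Taking logarithms then yields
$$\tau-O(\log\tau)\le s\,(2+\log_2^2\tau),$$
so $s\ge\sqrt\tau$ for large $k$.

For $j\ge2$ we have $\tau_j\ge20$, and hence $\tau_{j+1}/2\ge2^{\tau_j/2}\ge\tau_j^2$. It follows that $\tau_j\ge\mathrm{tower}(j-2)$, and that $s\ge\tau_{k-2}\ge\mathrm{tower}(k-4)$. ∎

### Proof of Theorem 10

We use words over the letters $\circ,1,2,\dots$. Each position stands for an item. The letter $j$ means that the item is paid for in round $j$, and $\circ$ means that it is never paid for. Let $P_0$ be the set of all positions, and for $j\ge1$ let $P_j$ be the set of positions carrying $j$.

A *descending formula of level $i$* is a Boolean combination of $\top$, atoms $x<y$ and $x=y$, and formulae $\exists x\in P_j\,\chi$, where $j\le i$ and $\chi$ is descending of level $j$. Write $A\sim_kB$ if the words $A,B$ agree on all descending sentences of quantifier depth at most $k$, of any level.

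**Lemma 13.** *For every $k$ there are words $A_k\sim_kB_k$ over $\{\circ,1,\dots,k\}$ such that $\circ$ occurs in $B_k$ and not in $A_k$.*

*Proof.* Let $\equiv_k$ be ordinary first-order equivalence up to depth $k$, which implies $\sim_k$. It is a congruence, and $w^L\equiv_kw^{L+1}$ for $L\ge2^k$ (see [10]).

We also need a replacement property. If $A\sim_kB$, then replacing a factor $B$ by $A$ preserves every descending formula of depth at most $k$ whose free variables lie outside that factor. To see this, use the Ehrenfeucht–Fraïssé game in which Spoiler plays in sets $P_j$ with non-increasing indices, and Duplicator answers in the same set and preserves order. Duplicator copies moves outside the factor and follows her strategy for $A\sim_kB$ inside it. This is legal because the moves inside the factor also have non-increasing indices.

Let $A_0$ be the empty word and let $B_0=\circ$. Given $A=A_k$ and $B=B_k$, let $d$ be the letter $k+1$ and let $L=2^{k+1}$. Obtain $\widehat B$ from $B$ by changing each $\circ$ to $d$. Put
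$$A_{k+1}=(Ad)^L(\widehat Bd)^L,\qquad B_{k+1}=(Ad)^L\,Bd\,(\widehat Bd)^L.$$
It suffices to consider a sentence $\exists x\in P_j\,\chi$ of depth at most $k+1$. If $j>k+1$, it is false in both words.

If $j\le k$, the sentence does not mention $P_{k+1}$, so it cannot distinguish $\circ$ from $d$. We may therefore replace $B_{k+1}$ by $(Ad)^L(\widehat Bd)^{L+1}\equiv_{k+1}A_{k+1}$.

If $j=k+1$, then $x$ lies outside the displayed factor $B$. It also lies outside that factor after $B$ is replaced by $A$, since neither word contains $d$. By the replacement property applied to $\chi$, we may replace $B_{k+1}$ by $(Ad)^{L+1}(\widehat Bd)^L\equiv_{k+1}A_{k+1}$. ∎

Suppose now that $\varphi$ is a policy contradicting (a) or (b). Replace each atom $win(u)$ by $\exists z:win.\ z=u$, and do the same for $pay$. No other predicate will occur in our histories, so we may assume that all remaining atoms are interpreted.

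Order $\mathbb D$ like the natural numbers. By Ramsey's theorem, for any finite collection of relations on $\mathbb D$ there is an infinite set $I\subseteq\mathbb D$ on which each relation depends only on the order type of its arguments. We identify the positions of a word with increasing elements of such a set. Each of the relations then becomes a Boolean combination of order atoms.

*Part (b).* Let $k\ge1$ bound the nesting depth of guarded quantifiers in $\varphi$. Choose $I$ for the relations obtained from the atoms of $\varphi$ by giving their count variables values in $\{0,\dots,k+1\}$.

Encode a word over $\{\circ,1,\dots,k\}$ by $k+1$ sessions, numbered from $0$. Session $0$ contains $win(a)$ for all $a\in P_0$. Session $j\ge1$ contains $pay(a)$ for all $a\in P_j$. This history satisfies $\mathit{Paid}$ exactly when $\circ$ is absent.

For fixed values of its count variables, each subformula evaluated at session $i$ translates into a descending formula of level $i$. A guarded quantifier is either vacuous or becomes a quantifier over $P_i$. A temporal operator becomes a Boolean combination of the translations of its operands at sessions $j\le i$. So does a counting quantifier, by distinguishing cases according to the set of sessions that are counted.

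Only guarded quantifiers add depth. Hence $\varphi$ becomes a descending sentence of depth at most $k$ that distinguishes $A_k$ from $B_k$. This contradicts Lemma 13.

*Part (a).* Choose $I$ for the atoms of $\varphi$. Split each session of the encoding above into singleton sessions, in increasing order of values, and append an empty session. The resulting history is trace-like. Its nonempty sessions are indexed by the pairs $(i,a)$ with $a\in P_i$, in lexicographic order.

Both temporal operators are expressible by the strict operator $\psi_1\,\mathbf S'\,\psi_2\equiv\mathbf X^{-1}(\psi_1\,\mathbf S\,\psi_2)$, so assume that $\varphi$ uses only $\mathbf S'$. We translate a subformula $\psi$ at $(i,a)$ into a descending formula $\psi^i(a)$ of level $i$. A guarded quantifier is either vacuous or substitutes $a$ for its variable. The formula $\psi_1\,\mathbf S'\,\psi_2$ becomes the disjunction, over $j\le i$, of
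$$\begin{aligned}&\exists b\in P_j\,\Big[(j,b)<(i,a)\wedge\psi_2^j(b)\wedge\forall b'\in P_j\,\big((j,b)<(j,b')<(i,a)\to\psi_1^j(b')\big)\Big]\\&\qquad\wedge\bigwedge_{j<l\le i}\forall b'\in P_l\,\big((l,b')<(i,a)\to\psi_1^l(b')\big).\end{aligned}$$
Each comparison of pairs is an order atom or a truth value, so this formula is descending. At the final empty session, guarded quantifiers are vacuous. There we use the same translation with $i=k$, and treat all comparisons with $(i,a)$ as true.

The resulting sentence has quantifier depth at most twice the nesting depth of $\mathbf S'$ in $\varphi$, independently of $k$. Taking $k$ at least this large again contradicts Lemma 13. ∎
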